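# When Extinction Is Reversible: Conditional Quantiles from the Levels That Survive Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

With more features than observations, ridge-penalized quantile regression returns the minimum-norm interpolant on an explicit interval of levels, called extinct, and this interval fills $(0,1)$ as the penalty vanishes. We ask what the few surviving levels estimate. We show that they encode the whole conditional distribution of a bounded response whenever the interpolant is consistent for conditional means and the feature vectors have nearly equal squared distance $\eta$ from the span of the others. No Gaussian assumption is needed. At a penalty $\lambda$ of order $\eta$, the fit of level $\tau$ converges to the conditional $\tau$-quantile of the response plus uniform noise of width $\eta/\lambda$, minus the $\tau$-quantile of that noise. This limit gives the coverage curve above the extinction boundary. For every log-concave law it under-covers at all levels $\tau\ge 1-1/e$, and this constant is sharp. The limit can also be inverted: an explicit transform of the fitted path gives noncrossing, consistent estimates of all conditional quantiles, however small the penalty is. In a linear location model with orthogonal nuisance features, at penalties where every fixed level is extinct, the transform agrees up to $o_{\mathbb P}(n^{-1/2})$ with the oracle quantile regression on the relevant features.

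## 1 Introduction

Quantile regression describes a conditional distribution by a family of curves, one for each level $\tau\in(0,1)$ (Koenker, 2005). Anonymous (2026) showed that this family degenerates when the features can fit every response. At a ridge penalty $\lambda$, the fit equals the minimum-norm interpolant exactly for the levels in $[\lambda A_+,1-\lambda A_-]$, where $A_\pm$ are computed from the data. That paper calls these levels extinct, and it proves that their coverage tends to one half under Gaussian features.

The extinct interval never reaches $0$ or $1$. Two bands of levels, with widths proportional to $\lambda$, survive at every penalty. Their nominal values suggest that they estimate the endpoints of the conditional distribution and little else, but to our knowledge their fits have not been studied. Anonymous (2026) examines coverage above the boundary by simulation and leaves the choice of a calibrating penalty open. Bai et al. (2021) and Gibbs et al. (2025) analyze fixed levels when the dimension is proportional to the sample size, and the latter correct the marginal coverage. None of these results says whether extinction destroys information about the conditional distribution.

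We show that it does not, provided that interpolation is benign. Suppose that most eigenvalues of the Gram matrix are close to a number $\eta$, and put $h=\eta/\lambda$. The model can then move one fitted training value at a quadratic cost while leaving new predictions almost unchanged. This turns the check loss into a Huber loss with caps $\tau h$ and $(1-\tau)h$. Its minimizer is a shifted quantile of the response plus uniform noise of width $h$, and convolution with a uniform law can be undone.

We obtain three groups of results. First, we find the limit of the fit, including for levels that tend to zero with the penalty. The hypotheses are a trace condition on the Gram matrix and an approximation condition. They follow from consistency of the interpolant when the inverse Gram matrix has a nearly constant diagonal, and they in turn imply consistency of the interpolant.

Second, we determine the coverage above the boundary. For log-concave conditional laws, no penalty of order $\eta$ calibrates a level outside $(1/e,1-1/e)$. In the Gaussian model of Anonymous (2026), coverage starts to move only at penalties larger than the boundary by a factor of order $\sqrt{\log n}$.

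Third, we invert the limit. One transform of the path $\tau\mapsto\widehat f_{\lambda,\tau}(x)$ is consistent for all conditional quantiles, with no lower bound on $\lambda$. In a linear location model it loses nothing to first order.

Several ingredients have precedents. Moreau envelopes of the loss govern high-dimensional M-estimation with Gaussian data (El Karoui et al., 2013; Zhou et al., 2022). Nearly orthogonal features act as an implicit ridge (Zhou et al., 2020; Ghorbani et al., 2021). The closest result is that of Shamir (2022), who shows under a near-orthogonality assumption that the interpolant is biased toward a least-squares solution, and hence is generally inconsistent for other losses. Our limit connects that regime to ordinary quantile regression, and our recovery theorems show that the obstruction disappears when the levels are used together.

The limiting functional is a Huber functional in the sense of Taggart (2022), and it is related to convolution-smoothed quantile regression (Fernandes et al., 2021). Converting a family of other functionals into quantiles is familiar for expectiles (Schulze Waltrup et al., 2015). Our transform combines uniform deconvolution (Groeneboom & Jongbloed, 2003) with the duality between quantiles and the integrated distribution function (Ogryczak & Ruszczyński, 2002). The reduction of a trace condition to a subspace of dimension $o(n)$ resembles the mean-field argument of Basak & Mukherjee (2017).

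Section 2 describes the surviving levels on a fixed sample and defines the transform. Section 3 gives the limit and its coverage, and Section 4 gives the recovery theorems. Section 5 compares the limit with existing simulations, and Section 6 discusses scope. All proofs are in Appendix A.

## 2 Surviving levels: the path, the transform, and an exact identity

We write $t^+=\max(t,0)$, $\pi_B$ for the projection onto $[-B,B]$, and $\operatorname{Leb}$ for Lebesgue measure. Let $x_1,\dots,x_n$, $n\ge2$, be linearly independent feature vectors in a Hilbert space, and let $\rho_\tau(r)=\tau r^++(1-\tau)(-r)^+$. The fit $\widehat f_{\lambda,\tau}(x)=\widehat\alpha+\langle x,\widehat\beta\rangle$ minimizes

$$\sum_{i=1}^n\rho_\tau(y_i-\alpha-\langle x_i,\beta\rangle)+\frac\lambda2\|\beta\|^2.\tag{1}$$

If several intercepts are optimal, we take the smallest. Write the slope of the minimum-norm interpolating pair as $\sum_ia_ix_i$, and put $A_\pm=\max_i(\pm a_i)^+$. The fit equals this pair if and only if $\lambda A_+\le\tau\le1-\lambda A_-$ (Anonymous, 2026, Corollary 27).

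**Proposition 1.** *Suppose that $n\lambda\max(A_+,A_-)<1$. For $\tau<\lambda A_+$, the fit is the unique minimizer of*

$$\frac12\|\beta\|^2+\frac\tau\lambda\sum_{i=1}^n\{y_i-f(x_i)\}\quad\text{subject to } f(x_i)\le y_i\ (i\le n),$$

*where $f=\alpha+\langle\cdot,\beta\rangle$. The mirror statement holds for $1-\tau<\lambda A_-$. In particular, the set of fitted curves is the same for all such $\lambda$.*

Once the penalty is small, decreasing it removes no curve. It only pushes the labels of the curves toward $0$ and $1$, so the useful coordinate on the lower band is $\tau/\lambda$.

For example, take two orthonormal feature vectors, responses $0$ and $4$, a test vector orthogonal to both, and $\lambda\le1/4$. With $u=\tau/\lambda$, the prediction is $u$ for $u<2$, and it is the extinct value $2$ for $2\le u\le1/\lambda-2$. The function $u\mapsto\widehat f+u$ thus has slope $2$ and then slope $1$. The reciprocal slopes, $1/2$ and $1$, are the values of the empirical distribution function.

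This suggests inverting $\widehat f+u$. Suppose that $|y_i|\le B$. Let $\widehat\eta$ be the $\lceil n/2\rceil$th smallest eigenvalue of the training Gram matrix, put $\widehat h=\widehat\eta/\lambda$, and define

$$\widehat\Psi(t\mid x)=\widehat h\sum_{k\ge0}\operatorname{Leb}\bigl\{\tau\in(0,1):\pi_B\widehat f_{\lambda,\tau}(x)+(k+\tau)\widehat h<t\bigr\}.\tag{2}$$

For a target level $\nu\in(0,1)$, let

$$\widehat q_\nu(x)=\text{the smallest minimizer of }\ \widehat\Psi(t\mid x)-\nu t\ \text{ over }|t|\le B.\tag{3}$$

The sum in (2) has finitely many nonzero terms. It is nondecreasing and left-continuous in $t$, so the minimum in (3) is attained. Adding the optimality inequalities at two levels shows that $\widehat q_\nu(x)$ is nondecreasing in $\nu$. When $\widehat h\ge2B$, only $k=0$ and the levels $\tau<2B/\widehat h$ enter (3).

**Proposition 2.** *Suppose that $x_1,\dots,x_n,x$ are orthogonal and that $\|x_i\|^2=\eta$ for all $i$. Then, for every $\lambda>0$,*

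$$\widehat\Psi(t\mid x)=\frac1n\sum_{i=1}^n(t-y_i)^+,$$

*and $\widehat q_\nu(x)$ is the sample $\nu$-quantile.*

With orthogonal features, the transform therefore undoes extinction exactly. The next two sections treat features that carry a signal.

## 3 The path under benign interpolation

Fix the law of a covariate $Z$ and a response $Y$ such that $\mathbb E(Y^2\mid Z)$ is bounded. Write $F_z$ for the conditional distribution function and

$$\Psi(t\mid z)=\mathbb E\{(t-Y)^+\mid Z=z\}=\int_{-\infty}^tF_z .$$

For each $n$, let $(x_i,Z_i,Y_i)$ be independent and identically distributed triples in which $x_i$ and $Y_i$ are conditionally independent given $Z_i$. The law of the features may change with $n$. The fit uses only $(x_i,Y_i)_{i\le n}$, and $(x_*,Z_*,Y_*)$ denotes an independent test triple.

The conditions concern the Gram matrix $K$ of $N=2n$ feature vectors, which we assume to be invertible with probability tending to one. For deterministic $\eta_n>0$, put

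$$P=\eta_nK^{-1},\qquad\mathcal N(f)=\min_{\alpha\in\mathbb R}(f-\alpha\mathbf 1)^\top P(f-\alpha\mathbf 1)\quad(f\in\mathbb R^N).$$

Thus $\mathcal N(f)/\eta_n$ is the least value of $\|\beta\|^2$ among predictors that take the values $f$. With $|\cdot|$ denoting the matrix absolute value, we assume:

- **(C1)** $\operatorname{tr}|P-I|=o_{\mathbb P}(n)$.
- **(C2)** $\mathcal N\{a(Z_1),\dots,a(Z_N)\}=o_{\mathbb P}(n)$ for every bounded measurable $a$.

Condition (C1) says that the bulk of the spectrum is flat, and (C2) says that functions of $Z$ are cheaper to interpolate than noise. Neither asks for concentration in operator norm.

**Proposition 3.** *Conditions* (C1) *and* (C2) *hold in each of the following cases.*

*(i) We have $\sum_{i\le N}(P_{ii}-1)^2=o_{\mathbb P}(n)$, and interpolation is benign in the following sense. For every bounded $a$ and responses $a(Z_i)+\sigma_i$, where the $\sigma_i$ are independent random signs, the leave-one-out predictions $\widetilde y_i$ of the minimum-norm interpolant without intercept satisfy $\mathbb E_\sigma\sum_{i\le N}\{\widetilde y_i-a(Z_i)\}^2=o_{\mathbb P}(n)$.*

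*(ii) The features are $x=(\phi(Z),\sqrt{\eta_n}\,\omega)$, where $\phi$ is a fixed bounded map into $\ell^2$ whose coordinates span a dense subspace of $L^2(\mathbb P_Z)$, the vector $\omega\sim N(0,I_p/p)$ is independent of $(Z,Y)$, $n/p\to0$, and $1\le\eta_n=o(n)$.*

*(iii) The inputs $v$ are uniform on $\{-1,1\}^d$, the kernel is $\exp(v^\top v'/d)$, and $Z$ consists of $k$ coordinates of $v$, where $k$ is fixed, $d^k=o(n)$, and $n=o(d^{k+1})$. Here $\eta_n=\sum_{j>k}1/j!$.*

In case (i), $\eta_n/P_{ii}$ is the squared distance from $x_i$ to the span of the other vectors. Case (iii) is the Gaussian kernel on the cube, up to a constant factor.

For caps $l,u\in(0,\infty]$, let $\psi_{l,u}(r)=\max\{-l,\min(r,u)\}$, and let $m_{l,u}(z)$ solve

$$\mathbb E\{\psi_{l,u}(Y-m)\mid Z=z\}=0.\tag{4}$$

The root is unique if a cap is infinite or if the conditional support is an interval.

**Theorem 1.** *Assume* (C1) *and* (C2)*. Let $\lambda_n$ and $\tau_n$ be deterministic, put $h_n=\eta_n/\lambda_n$, and suppose that*

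$$\tau_nh_n\to u\in(0,\infty],\qquad(1-\tau_n)h_n\to l\in(0,\infty].$$

*If the root of* (4) *is unique for almost every $z$, then $\widehat f_{\lambda_n,\tau_n}(x_*)-m_{l,u}(Z_*)\to0$ in probability.*

The theorem has three regimes. If both caps are infinite, the limit is the conditional mean. This includes extinct fits, so (C1) and (C2) imply consistency of the interpolant in probability. If $h=l+u$ is finite and $\tau=u/h$, then (4) becomes

$$\frac1h\int_{m-(1-\tau)h}^{m+\tau h}F_z(t)\,dt=\tau.\tag{5}$$

Equivalently, $m+\tau h$ is the conditional $\tau$-quantile of $Y+hU$, where $U$ is independent and uniform on $[0,1]$. Finally, if $h_n\to\infty$ and $\tau_n=u/h_n$, then

$$\Psi(m+u\mid z)=u.\tag{6}$$

As $u$ varies, these vanishing levels trace the inverse of the integrated distribution function at every covariate value.

The proof also covers the Gaussian model of Anonymous (2026), in which the signal is too diffuse to be learned. Let $\Phi$ be the standard normal distribution function.

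**Corollary 1.** *Let $x\sim N(0,I_p/p)$ and $Y=\mu_0+x^\top\theta+\sigma\varepsilon$, with independent standard normal $\varepsilon$, $\sigma>0$, and $n/p\to0$. Put $s_{n,p}^2=\sigma^2+\|\theta\|^2/p$, fix $\tau$, and suppose that $(\lambda_ns_{n,p})^{-1}\to h\in(0,\infty]$. Then the marginal coverage of $\widehat f_{\lambda_n,\tau}$, given the training sample, converges in probability to $\Phi(m)$. Here $m$ solves* (5) *with $F_z=\Phi$ if $h<\infty$, and $m=0$ if $h=\infty$.*

In this model, no level is extinct when $\lambda_ns_{n,p}\sqrt{\log n}\to\infty$ (Anonymous, 2026, Theorem 5). Corollary 1 shows that every fixed level still has limiting coverage one half as long as $\lambda_ns_{n,p}\to0$. The coverage transition and the extinction boundary thus occur on different scales.

We next determine the sign of the coverage error. For a distribution function $F$, let $C_F(\tau,h)=F(m)$, where $m$ solves (5). Under Theorem 1 and for continuous $F_z$, the limiting conditional coverage at $z$ is $C_{F_z}(\tau,h)$.

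**Theorem 2.** *Let $F$ have a log-concave density, and let $0<h<\infty$.*

*(i) If $\tau\ge1-1/e$, then $C_F(\tau,h)<\tau$. If $\tau\le1/e$, then $C_F(\tau,h)>\tau$.*

*(ii) If the density is symmetric, these inequalities hold for all $\tau>1/2$ and all $\tau<1/2$, respectively.*

*(iii) For the exponential law and any $\tau<1-1/e$, we have $C_F(\tau,h)>\tau$ for all large $h$.*

*(iv) As $h\to0$, $C_F(\tau,h)=\tau-(\tau-\tfrac12)F'\{F^{-1}(\tau)\}h+o(h)$.*

The usual 50%, 80%, and 90% intervals therefore under-cover at every covariate value and every penalty of order $\eta_n$. By part (iv), accurate coverage requires a penalty that is large relative to the bulk eigenvalue of the Gram matrix. Letting $h\to\infty$ in part (i) recovers the inequality $F(\mathbb EY)\le1-1/e$ associated with Grünbaum (1960).

## 4 Recovery below the boundary

A relabeling of the levels that is common to all covariates does not in general repair the fits. For $Y=\sigma(Z)\varepsilon$, the coverage of the curve (6) depends on $z$ through $u/\sigma(z)$. The transform (2)–(3) instead selects a different curve at each covariate. Write $R_\nu(t\mid z)=\mathbb E\{\rho_\nu(Y-t)\mid Z=z\}$.

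**Theorem 3.** *Assume* (C1)*,* (C2)*, and $|Y|\le B$. For every deterministic sequence of positive penalties with $\lambda_n=O(\eta_n)$,*

$$\sup_{|t|\le B}\bigl|\widehat\Psi(t\mid x_*)-\Psi(t\mid Z_*)\bigr|\to0$$

*in probability, and*

$$\mathbb E\sup_{0<\nu<1}\Bigl[R_\nu\{\widehat q_\nu(x_*)\mid Z_*\}-\min_tR_\nu(t\mid Z_*)\Bigr]\to0.$$

The conditional laws may be heteroskedastic, multimodal, or discrete. The penalty may be so small that every level in $[1/n,1-1/n]$ is extinct with probability tending to one. The estimator needs the bound $B$, but it does not need $\eta_n$ or $Z$.

Quantiles depend on the derivative of $\Psi$, so the inversion might be expected to cost precision. The following model shows that it need not. Let $Z\in\mathbb R^d$ be bounded, with $d$ fixed. Put $W=(1,Z^\top)^\top$, assume that $\Sigma=\mathbb EWW^\top$ is invertible, and let

$$Y=W^\top\theta+\varepsilon,\qquad\langle x_i,x_j\rangle=Z_i^\top Z_j+\eta_n\mathbf 1(i=j).\tag{7}$$

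Here $|Y|\le B$, and $\varepsilon$ is independent of $Z$ with a continuous distribution function $F$. This is the limit of infinitely many nuisance features studied by Zhou et al. (2020). Consider a test vector $x$ with $\langle x,x_i\rangle=z^\top Z_i$, where $z$ is in the support of $Z$, and put $w=(1,z^\top)^\top$.

**Theorem 4.** *In model* (7)*, suppose that $\eta_n=o(\sqrt n)$ and $\lambda_n=o(\eta_n)$. Then every fixed level is extinct with probability tending to one. If $F$ has a positive continuous derivative near $\zeta_\nu=F^{-1}(\nu)$, then*

$$\widehat q_\nu(x)=w^\top\theta+\zeta_\nu+\frac1{nF'(\zeta_\nu)}\sum_{i=1}^nw^\top\Sigma^{-1}W_i\{\nu-\mathbf 1(\varepsilon_i<\zeta_\nu)\}+o_{\mathbb P}(n^{-1/2}).$$

This is the Bahadur representation of unpenalized quantile regression on $W$ alone (Koenker, 2005, Chapter 4). The fitted 80% interval has width exactly zero with probability tending to one, yet the transform of the same path matches the oracle to first order.

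## 5 Numerical comparison

Anonymous (2026, Table S.18) reports mean coverages in the model of Corollary 1 at normalized penalties $c=\lambda s_{n,p}\sqrt{2\log n}$. Table 1 compares the interval coverages reported for $n=1000$ with those obtained by solving (5) at $h=\sqrt{2\log n}/c$. We ran no new simulations and fitted no parameter.

**Table 1:** Coverage of the central intervals. Reported values are differences of the tabulated coverages of the two endpoints.

| $c$ | 0.2 | 0.3 | 0.5 | 1 | 5 | 100 |
|---|---|---|---|---|---|---|
| 80% interval, equation (5) | 0.010 | 0.047 | 0.142 | 0.331 | 0.689 | 0.795 |
| 80% interval, reported | 0.010 | 0.047 | 0.142 | 0.331 | 0.688 | 0.795 |
| 50% interval, equation (5) | 0.000 | 0.000 | 0.010 | 0.093 | 0.386 | 0.494 |
| 50% interval, reported | 0.000 | 0.001 | 0.010 | 0.094 | 0.386 | 0.495 |

The entries agree within 0.001. Corollary 1 also predicts that interval coverage at a fixed $c$ tends to zero as $n$ grows. At $c=1$, the reported 80% interval has coverage 0.384, 0.361, and 0.331 for $n=100$, $300$, and $1000$.

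## 6 Discussion

Under benign interpolation, a small penalty compresses the conditional distribution into a thin band of levels without erasing it. Theorem 1 identifies the compression, Theorem 2 gives its effect on coverage, and Theorems 3 and 4 reverse it.

The results do not cover every overparameterized model. Condition (C1) excludes isotropic features with $p$ proportional to $n$, and conditional independence excludes features learned from the responses. Theorem 3 gives no rate. Theorem 4 uses a location model and exactly orthogonal nuisance features, and we do not know whether the transform attains optimal nonparametric rates. The transform also requires a path of fits, so a larger penalty may be the simpler remedy when one is available.

## A Proofs

### A.1 Preliminary facts

For $l,u\in(0,\infty]$, with the convention $\infty\cdot0=0$, put $L_{l,u}(r)=ur^++l(-r)^+$ and $M_{l,u}(r)=\int_0^r\psi_{l,u}$. We omit subscripts when they are clear. The function $M$ is convex, vanishes at zero, and satisfies $0\le M(r)\le r^2/2$. Because $\psi(r)$ is a subgradient of $L$ at $r-\psi(r)$,

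$$\min_g\{L(r-g)+g^2/2\}=L\{r-\psi(r)\}+\psi(r)^2/2=M(r).\tag{8}$$

Multiplying (1) by $h=\eta/\lambda$ gives the loss $L_{(1-\tau)h,\tau h}$ and the penalty $\eta\|\beta\|^2/2$.

For $u<\infty$, we have $\psi(y-m)=u-(m+u-y)^++(m-l-y)^+$. With $h=l+u$ and $\Psi(-\infty\mid z)=0$, equation (4) is therefore

$$G(m+u\mid z)=u,\qquad G(t\mid z)=\Psi(t\mid z)-\Psi(t-h\mid z)=\int_{t-h}^tF_z .$$

This proves (5) and (6). The function $G$ is continuous and nondecreasing, with values in $[0,h]$. For fixed $h$ and $z$, the root is hence unique for all but countably many $u\in(0,h)$, and every root satisfies

$$m+u<t\ \text{ if }u<G(t\mid z),\qquad m+u>t\ \text{ if }u>G(t\mid z).\tag{9}$$

We also use a counting bound. Let $V\subset\mathbb R^N$ be a subspace of dimension at most $k\le N$, and fix thresholds $t_{ij}$ for $i\le N$ and $j\le J$. As $v$ ranges over $V$, the array $\{\mathbf 1(v_i>t_{ij})\}$ takes at most $(eJN/k)^k$ values (Anthony & Bartlett, 1999, Chapter 3). For fixed $J$ and $k=o(n)$, this number is $e^{o(n)}$.

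### A.2 Proofs of Propositions 1 and 2

Suppose that a minimizer of (1) has $n_-$ negative residuals. Lowering its intercept by a small $\delta$ changes the objective by $\delta(n\tau-n_-)$, so $n_-\le n\tau$. If $\tau<\lambda A_+<1/n$, no residual is negative. On the set of such predictors, (1) is $\lambda$ times the objective in Proposition 1. The slope is unique by strict convexity, and the intercept is the largest feasible one. The problem depends only on $\tau/\lambda\in(0,A_+)$. The upper band is symmetric, and all remaining levels are extinct. This proves Proposition 1.

For Proposition 2, we have $\widehat\eta=\eta$ and $\widehat\beta=\sum_ig_ix_i/\eta$ for some $g$, with $\eta\|\widehat\beta\|^2=\|g\|^2$. The prediction at $x$ is $\widehat\alpha$. By (8), it minimizes $\sum_iM(y_i-\alpha)$. It thus solves (4) for the empirical law and lies in $[-B,B]$. By (9), the $k$th term of (2) is $G(t-kh)$ for that law, and the sum telescopes to $n^{-1}\sum_i(t-y_i)^+$. Finally,

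$$\rho_\nu(y-t)=(t-y)^+-\nu t+\nu y,\tag{10}$$

so (3) minimizes the empirical check loss. ∎

### A.3 Proof of Proposition 3

(i) Let $D$ be the diagonal part of $P$. The leave-one-out predictions for responses $y$ are $Sy$, where $S=I-D^{-1}P$. Writing $a$ for the vector of values $a(Z_i)$, the hypothesis gives $\|Sa-a\|^2+\|S\|_F^2=o_{\mathbb P}(n)$. Also $\|D\|_F=O_{\mathbb P}(\sqrt n)$. Since $P=D-DS$,

$$\operatorname{tr}|P-I|\le\sqrt N\|D-I\|_F+\|D\|_F\|S\|_F,\qquad a^\top Pa\le\|a\|_\infty\|D\|_F\|a-Sa\|.$$

Both bounds are $o_{\mathbb P}(n)$.

(ii) The Gram matrix of the $\omega_i$ is $I+o_{\mathbb P}(1)$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Hence $\|P\|_{\rm op}\le1+o_{\mathbb P}(1)$. Let $\phi_{>k}$ omit the first $k$ coordinates of $\phi$. The Gram matrix of the $\phi(Z_i)$ has at most $k+\epsilon^{-1}\sum_i\|\phi_{>k}(Z_i)\|^2$ eigenvalues above $\epsilon$. As $k$ is arbitrary, their number is $o_{\mathbb P}(n)$, and (C1) follows. For every fixed $\beta\in\ell^2$,

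$$\mathcal N(a)\le2\eta_n\|\beta\|^2+2\|P\|_{\rm op}\sum_i\{a(Z_i)-\langle\phi(Z_i),\beta\rangle\}^2.$$

Density and $\eta_n=o(n)$ give (C2).

(iii) Let $H_{ij}=v_i^\top v_j/d$. Then $K=\sum_{j\ge0}H^{\circ j}/j!$, where the entrywise powers $H^{\circ j}$ are positive semidefinite, and $\mathbb EH_{12}^{2j}=O(d^{-j})$. The terms with $j\le k$ have total rank $O(d^k)=o(n)$. The remaining sum $K_>$ has diagonal $\eta_n$, and

$$\mathbb E\|K_>-\eta_nI\|_F^2=O(n^2d^{-k-1})=o(n).$$

Thus all but $o_{\mathbb P}(n)$ eigenvalues of $K$ lie in any fixed neighborhood of $\eta_n$. For $j=2k+2$, we have $\mathbb E\|H^{\circ j}-I\|_F^2\to0$, so $\|P\|_{\rm op}=O_{\mathbb P}(1)$. This gives (C1). A function of $Z$ is a multilinear polynomial in $k$ variables, and a monomial of degree $j$ has squared kernel norm at most $d^j$. Hence $\mathcal N(a)=O(d^k)$, which gives (C2). ∎

### A.4 Proof of Theorem 1

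Write $L_n,M_n$ for the functions with caps $(1-\tau_n)h_n$ and $\tau_nh_n$, and $L,M,\psi,m$ for those with caps $l,u$. Then $M_n\to M$ uniformly on compact sets. Put $\Gamma(z,t)=\mathbb E\{M(Y-t)\mid Z=z\}$. This function is convex in $t$, with unique minimizer $m(z)$. The function $m$ is bounded, because $\Gamma\{z,m(z)\}\le\Gamma(z,0)\le\mathbb E(Y^2\mid Z=z)/2$ and $M$ grows at least linearly.

Let $m_i=m(Z_i)$, and let $\mathcal G$ be generated by $(x_i,Z_i)_{i\le N}$. The vector $\widehat f\in\mathbb R^N$ of predictions at all $N$ feature vectors minimizes

$$\mathcal J(f)=\sum_{i\le n}L_n(Y_i-f_i)+\tfrac12\mathcal N(f).$$

*Step 1: an upper bound.* Put $\xi_i=\psi(Y_i-m_i)$ for $i\le n$ and $\xi_i=0$ for $i>n$. Given $\mathcal G$, these variables are independent and centered, with bounded variances. By (C1),

$$\mathcal N(\xi)\le\|\xi\|^2+\xi^\top|P-I|\xi=\|\xi\|^2+o_{\mathbb P}(n).$$

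Since $\sqrt{\mathcal N}$ is a seminorm, (C2) gives $\mathcal N(m+\xi)\le\|\xi\|^2+o_{\mathbb P}(n)$.

The residual $r_i=Y_i-m_i-\xi_i$ has no positive part if $u=\infty$ and no negative part if $l=\infty$. Hence $n^{-1}\sum_{i\le n}L_n(r_i)\to\mathbb EL(r_1)$ in probability. By (8),

$$n^{-1}\mathcal J(\widehat f)\le n^{-1}\mathcal J(m+\xi)\le\mathbb E\Gamma\{Z,m(Z)\}+o_{\mathbb P}(1).\tag{11}$$

*Step 2: reduction to a small subspace.* By (C1), there are deterministic $\epsilon_n\to0$ and $k_n=o(n)$ such that, with probability tending to one, fewer than $k_n$ eigenvalues of $P$ are below $1-\epsilon_n$. Let $V$ be spanned by their eigenvectors and $\mathbf 1$. Then $V$ is $\mathcal G$-measurable, and $\mathcal N(f)\ge(1-\epsilon_n)\operatorname{dist}(f,V)^2$ for every $f$. If $\widehat v$ is the projection of $\widehat f$ onto $V$, then (8) gives

$$\mathcal J(\widehat f)\ge(1-\epsilon_n)\Bigl\{\sum_{i\le n}M_n(Y_i-\widehat v_i)+\frac12\sum_{i>n}(\widehat f_i-\widehat v_i)^2\Bigr\}.\tag{12}$$

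*Step 3: a uniform lower bound.* Fix $T>\sup|m|+1$. Since $M_n$ is nonnegative and monotone on each half-line,

$$M_n(Y_i-v_i)\ge\mathbf 1(|Y_i|\le T)M_n(Y_i-\pi_Tv_i).$$

On the right, we may replace $M_n$ by $M$ at a uniform cost $o(1)$. Rounding $\pi_Tv_i$ to a grid of mesh $\delta$ in $[-T,T]$ costs at most $2T\delta$. By the counting bound, $V$ produces $e^{o(n)}$ rounded vectors. For each of them, the summands are conditionally independent given $\mathcal G$ and lie in $[0,2T^2]$. Hoeffding's inequality and a union bound replace the average by its conditional mean, uniformly up to $o_{\mathbb P}(1)$.

For $|t|\le T<|Y|$, we have $M(Y-t)\le2Y^2$. Put $\theta_T=2\mathbb E\{Y^2\mathbf 1(|Y|>T)\}$. As $\delta$ is arbitrary, we obtain, uniformly over $v\in V$,

$$\frac1n\sum_{i\le n}M_n(Y_i-v_i)\ge\frac1n\sum_{i\le n}\Gamma(Z_i,\pi_Tv_i)-\theta_T-o_{\mathbb P}(1).$$

Together with (11) and (12), this yields

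$$\frac1n\sum_{i\le n}\{\Gamma(Z_i,\pi_T\widehat v_i)-\Gamma(Z_i,m_i)\}+\frac1{2n}\sum_{i>n}(\widehat f_i-\widehat v_i)^2\le\theta_T+o_{\mathbb P}(1).\tag{13}$$

All summands are nonnegative, and $\theta_T\to0$ as $T\to\infty$. The second term is therefore $o_{\mathbb P}(1)$.

Fix $\epsilon\in(0,1)$, and put $b_i(v)=\mathbf 1(v_i>m_i+\epsilon)+\mathbf 1(v_i\le m_i-\epsilon)$. If $b_i(\widehat v)=1$, convexity bounds the $i$th bracket in (13) below by

$$\gamma(Z_i)=\min_\pm\Gamma(Z_i,m_i\pm\epsilon)-\Gamma(Z_i,m_i)>0.$$

For every $\delta>0$, it follows that

$$\frac1n\sum_{i\le n}b_i(\widehat v)\le\mathbb P\{\gamma(Z)\le\delta\}+\theta_T/\delta+o_{\mathbb P}(1).$$

Letting $T\to\infty$ and then $\delta\to0$ shows that the left side is $o_{\mathbb P}(1)$.

*Step 4: transfer to new points.* Exchanging $(x_i,Z_i)$ with $(x_{n+i},Z_{n+i})$ preserves the joint law and permutes the coordinates of $V$ accordingly. Hence

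$$\sup_{v\in V}\Bigl|\frac1n\sum_{i\le n}\{b_i(v)-b_{n+i}(v)\}\Bigr|$$

keeps its law when the summands are multiplied by independent random signs. The counting bound and Hoeffding's inequality show that it is $o_{\mathbb P}(1)$. With Step 3, the proportion of indices $i>n$ with $|\widehat f_i-m_i|>2\epsilon$ tends to zero in probability. Its expectation is $\mathbb P\{|\widehat f_{\lambda_n,\tau_n}(x_*)-m(Z_*)|>2\epsilon\}$, which therefore tends to zero. ∎

### A.5 Proof of Corollary 1

Replacing $Y$ by $(Y-\mu_0)/s_{n,p}$ makes the responses standard normal and changes the penalty to $\lambda_ns_{n,p}$. Take $Z$ constant and $\eta_n=1$. Then (C2) is trivial, and $\|P-I\|_{\rm op}\to0$ in probability (Vershynin, 2018, Theorem 4.6.1).

The proof of Theorem 1 used conditional independence of features and responses in two places. In Step 1, the operator norm now bounds $\xi^\top|P-I|\xi$ directly. In Step 3, we can take the deterministic space $V=\operatorname{span}(\mathbf 1)$ and apply Hoeffding's inequality without conditioning. The test prediction thus converges in probability to $m$. Since $Y_*$ has a continuous law, the events $\{Y_*\le\widehat f(x_*)\}$ and $\{Y_*\le m\}$ differ with probability tending to zero. Markov's inequality gives the claim conditional on the training sample. ∎

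### A.6 Proof of Theorem 2

By reflection, it suffices to treat upper levels in parts (i) and (ii). Put $q=F^{-1}(\tau)$, $p=1-\tau$, and $\bar F=1-F$. The left side of (5) is nondecreasing in $m$, and $F$ is strictly increasing near $q$. Hence $C_F(\tau,h)<\tau$ follows from

$$\int_{-p}^{\tau}\bar F(q+hg)\,dg<p.\tag{14}$$

We use the standard fact that a log-concave density has a log-concave survival function.

(i) The tangent bound for $\log\bar F$ at $q$ gives $\bar F(q+hg)\le\min(1,pe^{-ag})$, where $a=hF'(q)/p>0$. Let $I(a)$ be the integral of this bound over $[-p,\tau]$, and put $\Lambda=\log(1/p)\ge1$. For $a\ge\Lambda/p$,

$$I(a)=p+\frac{1-\Lambda-pe^{-a\tau}}a<p.$$

On $[0,\Lambda/p]$, we have $I(a)=p\int_{-p}^\tau e^{-ag}\,dg$. This is convex in $a$, equals $p$ at zero, and is less than $p$ at the right endpoint. Thus $I(a)<p$ for all $a>0$.

(ii) Center the law at zero, so that $q>0$, and put $R(t)=\bar F(q+t)/p$ for $t\ge0$. Symmetry and log-concavity give

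$$F(q-t)/\tau=\bar F(t-q)/\bar F(-q)\ge R(t).$$

The left side of (14) is therefore at most

$$p-p\tau\Bigl\{\frac1p\int_0^pR(hg)\,dg-\frac1\tau\int_0^\tau R(hg)\,dg\Bigr\}.$$

The expression in braces is positive, because $p<\tau$ and $R$ is nonincreasing and strictly decreasing near zero.

(iii) As $h\to\infty$, the left side of (4) converges to $\mathbb EY-m$ for each $m$. It is monotone in $m$, so its root converges to $\mathbb EY$. For the exponential law, $F(\mathbb EY)=1-1/e$.

(iv) Equation (5) gives $F(m-ph)\le\tau\le F(m+\tau h)$, so $|m-q|\le h$. The density is continuous at $q$. Expanding $F$ about $m$ in (5) gives $\tau=F(m)+(\tau-\frac12)F'(q)h+o(h)$. ∎

### A.7 Proof of Theorem 3

By passing to subsequences, we may assume that $h_n\to h\in(0,\infty]$. By (C1) and eigenvalue interlacing, only $o_{\mathbb P}(n)$ eigenvalues of the training Gram matrix lie outside $[(1-\epsilon)\eta_n,(1+\epsilon)\eta_n]$ for any fixed $\epsilon>0$. Hence $\kappa_n=\widehat\eta/\eta_n\to1$ in probability.

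Fix $|t|\le B$ and substitute $u=\tau h_n$ in (2):

$$\widehat\Psi(t\mid x_*)=\kappa_n\sum_{k\ge0}\int_0^{h_n}\mathbf 1\bigl\{\pi_B\widehat f_{\lambda_n,u/h_n}(x_*)+\kappa_n(u+kh_n)<t\bigr\}\,du.$$

When $\kappa_n\ge1/2$, the integrand vanishes unless $u+kh_n<4B$. The ranges of $u$ and $k$ are thus bounded. If $h=\infty$, only $k=0$ remains for large $n$.

By Section A.1 and Fubini's theorem, for almost every $u\in(0,h)$ the root $m_{h-u,u}(Z_*)$ is almost surely unique and $u\ne G(t-kh\mid Z_*)$ almost surely. The root lies in $[-B,B]$. Theorem 1 and (9) then show that the integrand differs from $\mathbf 1\{u<G(t-kh\mid Z_*)\}$ with probability tending to zero. Bounded convergence gives

$$\widehat\Psi(t\mid x_*)=\sum_{k\ge0}G(t-kh\mid Z_*)+o_{\mathbb P}(1)=\Psi(t\mid Z_*)+o_{\mathbb P}(1).$$

The function $\widehat\Psi$ is nondecreasing and $\Psi$ is 1-Lipschitz, so convergence on finite grids gives uniform convergence on $[-B,B]$.

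By (10), $R_\nu(t\mid z)$ and $\Psi(t\mid z)-\nu t$ differ by a term that does not depend on $t$. Their minimum is attained in $[-B,B]$. The excess risk of (3) is therefore at most $2\sup_{|t|\le B}|\widehat\Psi-\Psi|$ for every $\nu$. It is also at most $2B$, which gives convergence in mean. ∎

### A.8 Proof of Theorem 4

Write $\mathbb P_n$ for the empirical mean, $e_1$ for the first coordinate vector, $D=\operatorname{diag}(0,1,\dots,1)$, and $q=w^\top\theta+\zeta_\nu$. The assumptions give $|q|<B$. For $n>2d$, we have $\widehat\eta=\eta_n$, so $\widehat h=h_n\to\infty$. Statements about the sample below hold with probability tending to one. The function classes that occur are bounded and are either Lipschitz in a finite-dimensional parameter or built from half-spaces. They are therefore Donsker (van der Vaart, 1998, Chapter 19).

By (8), minimizing over the nuisance coordinates shows that the prediction of level $u/h_n$ at $x$ is $w^\top b$, where $b$ minimizes

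$$\sum_iM_{h_n-u,u}(Y_i-W_i^\top b)+\frac{\eta_n}2b^\top Db.\tag{15}$$

The interpolant corresponds to two infinite caps. In that case $\eta_na_i=Y_i-W_i^\top b$ and $\mathbb P_n(Y-W^\top b)^2\le B^2$, so these residuals are bounded. Thus $\lambda_nA_\pm=O_{\mathbb P}(1/h_n)$, which proves the extinction claim.

*Step 1: the surviving path.* Replace the lower cap in (15) by infinity, and put $c=b+ue_1$. After division by $n$, the objective is, up to a constant,

$$\mathbb P_n\bigl[\tfrac12\{(W^\top c-Y)^+\}^2-uW^\top c\bigr]+\frac{\eta_n}{2n}c^\top Dc.$$

Its minimizer $c(u)$ satisfies

$$\mathbb P_nW(W^\top c-Y)^++\frac{\eta_n}nDc=u\,\mathbb P_nW.\tag{16}$$

The slope is unique by strict convexity. The intercept is unique by the first coordinate of (16), which reads $\mathbb P_n(W^\top c-Y)^+=u$.

That coordinate gives $\mathbb P_n(W^\top c)^+\le B+u$. Comparison with the point $-Be_1$ gives $\mathbb P_nW^\top c\ge-B$. Hence $\mathbb P_n|W^\top c(u)|\le7B$ for $0<u\le2B$. Since $W$ is bounded and $\mathbb P_nWW^\top\to\Sigma$, there is a constant $C$ with $\|c(u)\|\le C$ on this range.

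The residuals are therefore bounded, and the lower cap $h_n-u$ is inactive near $c(u)-ue_1$. By convexity, this point is also the unique minimizer of (15). Put $T(u)=w^\top c(u)$. For $|t|\le B$, definition (2) becomes

$$\widehat\Psi(t\mid x)=\operatorname{Leb}\{0<u<t+B:T(u)<t\}.\tag{17}$$

*Step 2: localization.* Let $\Psi_0(t)=\mathbb E(t-\varepsilon)^+$. The population version of (16), without the penalty, has the solution

$$c_0(u)=\theta+\Psi_0^{-1}(u)e_1.$$

The population objective is convex and twice continuously differentiable, with Hessian $F\{\Psi_0^{-1}(u)\}\Sigma$ at this point. The empirical and population equations differ by $O_{\mathbb P}(n^{-1/2})$ uniformly on bounded sets, because $\eta_n=o(\sqrt n)$. Consequently, for each $u_0>0$,

$$\sup_{u_0\le u\le2B}\|c(u)-c_0(u)\|=O_{\mathbb P}(n^{-1/2}).\tag{18}$$

By (17) and (18), $\widehat\Psi(t\mid x)\to\Psi_0(t-w^\top\theta)$ uniformly on $[-B,B]$ in probability. Hence $\widehat q_\nu(x)\to q$ in probability.

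Very small values of $u$ need a separate bound. Choose $\del>0$ with $F(\zeta_\nu-\delta)>0$. Because $z$ is in the support of $Z$, the continuous function $c\mapsto\mathbb E(W^\top c-Y)^+$ is positive on the compact set $\{\|c\|\le C,\ w^\top c\ge q-\delta\}$. Take $u_0$ below its minimum. The first coordinate of (16) and the uniform law of large numbers then give

$$T(u)<q-\delta\qquad(0<u\le u_0).\tag{19}$$

*Step 3: the slope of the path.* Define the quantile regression score

$$S_n(c)=\mathbb P_nW\{\nu-\mathbf 1(Y<W^\top c)\}.$$

For $u\ne u'$, let $\bar S$ and $\bar A$ be the averages of $S_n(c)$ and of $\mathbb P_nWW^\top\mathbf 1(Y<W^\top c)+\eta_nD/n$ over the segment from $c(u)$ to $c(u')$. Subtracting the two instances of (16) gives

$$\bar A\{c(u')-c(u)\}=(u'-u)\mathbb P_nW.$$

Also $\nu\mathbb P_nW=\bar Ae_1+\bar S$. Therefore, whenever $\bar A$ is invertible,

$$\nu\,\frac{T(u')-T(u)}{u'-u}=1+w^\top\bar A^{-1}\bar S.\tag{20}$$

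Put $u_*=\Psi_0(\zeta_\nu)$ and $c_*=c_0(u_*)=\theta+\zeta_\nu e_1$. Then $0<u_*\le\nu(q+B)<q+B$. For $u,u'$ in a small fixed neighborhood of $u_*$, (18) and the uniform law of large numbers make $\bar A$ close to $\nu\Sigma$ and $\bar S$ close to zero. On this neighborhood, $c$ is Lipschitz and $T$ is strictly increasing.

Together with (17)–(19), this shows that $\widehat\Psi(t\mid x)=T^{-1}(t)$ for $t$ in a fixed neighborhood of $q$. Hence $\widehat q_\nu(x)=T(\widehat u)$, where $\widehat u$ is a local minimizer of $u-\nu T(u)$ and $\widehat u\to u_*$ in probability.

*Step 4: expansion.* Put $\Delta=c(\widehat u)-c_*=o_{\mathbb P}(1)$. Apply (20) with $u=\widehat u$ and with $u'$ on either side of it, within $1/n$ and close enough for local minimality to apply. Then $w^\top\bar A^{-1}\bar S$ is nonpositive on the right and nonnegative on the left. On both sides, $\bar A=\nu\Sigma+o_{\mathbb P}(1)$. Asymptotic equicontinuity of the score and differentiability of its mean give, again on both sides,

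$$\bar S=S_n(c_*)-F'(\zeta_\nu)\Sigma\Delta+o_{\mathbb P}(n^{-1/2}+\|\Delta\|).$$

Since $S_n(c_*)=O_{\mathbb P}(n^{-1/2})$, the two sign conditions imply

$$F'(\zeta_\nu)\,w^\top\Delta=w^\top\Sigma^{-1}S_n(c_*)+o_{\mathbb P}(n^{-1/2}+\|\Delta\|).\tag{21}$$

By (18), $\Delta$ is within $O_{\mathbb P}(n^{-1/2})$ of a multiple of $e_1$. Because $w^\top e_1=1$, we have $\|\Delta\|\le|w^\top\Delta|+O_{\mathbb P}(n^{-1/2})$. Equation (21) now gives $\|\Delta\|=O_{\mathbb P}(n^{-1/2})$, so its remainder is $o_{\mathbb P}(n^{-1/2})$. Finally, $w^\top\Delta=\widehat q_\nu(x)-q$, and (21) is the stated representation. ∎
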